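# THE EXACT ALMOST SURE UNIFORM ERROR IN LIPSCHITZ MEDIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fixed-design model $Y_i=g(x_i)+e_i$, $i\ge1$, let $g$ be $L$-Lipschitz on $[0,1]$, and let the design sequence be uniformly distributed with discrepancy $O(n^{-1/3-\gamma})$ for some $\gamma>0$. The errors are independent, and both $P(e_i\le y)$ and $P(e_i\ge-y)$ are at least $\frac12+c_1y-C_1y^2$ for $y\ge0$. For known $L$ and $c_1$, we construct a corrected weighted nearest neighbor median $\hat g_n$ such that
$$\frac{4c_1^2\,n}{L}\sup_{0\le x\le1}|\hat g_n(x)-g(x)|^3-\log n+\frac14\log\log n\longrightarrow-\infty\quad\text{a.s.}$$
Under the Laplace law in this error class, no estimator achieves this divergence at a prescribed speed, however slow, for all $g$. Both statements extend to nonuniform designs, with a weighted norm, and to certain known error densities, with the Fisher information in place of $4c_1^2$.

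*Mathematics Subject Classification*: Primary 62G08; Secondary 62G20, 60F15.

*Key words and phrases*: Median regression, nearest neighbors, almost sure uniform error, exact constants, lower bounds.

## 1. Introduction

Suppose that we observe, one after another,
$$Y_i=g(x_i)+e_i,\qquad i\ge1,\tag{1}$$
where the points $x_i\in[0,1]$ are nonrandom, $g$ is an unknown Lipschitz function, and the errors are independent with median 0. No moments are assumed. Yang (1998, Theorem 2.1) studied the median $\tilde g_{n,h}(x)$ of the responses at the $h\sim n^{2/3}$ design points nearest to $x$. For iid errors with density bounded below near 0, and designs in which these neighbors lie within $O(h/n)$ of $x$, that theorem gives
$$\sup_{0\le x\le1}|\tilde g_{n,h}(x)-g(x)|=o\big(n^{-1/3}\sqrt{\log n}\,\beta_n\big)\quad\text{a.s.}\tag{2}$$
with $\beta_n\to\infty$ arbitrarily slowly.

The optimal order of the uniform error is $(\log n/n)^{1/3}$ (Stone, 1982). For its attainment by local medians and related estimators, see Truong (1989) and Härdle, Janssen and Serfling (1988). For Gaussian errors, Korostelev (1993) found the exact leading constant of the minimax risk. His theorem was extended to higher smoothness by Donoho (1994), and to random designs by Bertin (2004) and Gaïffas (2007). Robust rates for other losses are given by Brown, Cai and Zhou (2008) and Li and Neykov (2026).

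The exact results just cited determine the error up to a factor $1+o(1)$, at one sample size, for a least favorable function that changes with $n$. Statement (2) concerns one fixed function and all large sample sizes together. To our knowledge, the best bound of that kind has not been determined beyond its leading term, even for Gaussian errors.

This paper determines it. For a sufficiently regular uniform design, a modified nearest neighbor median eventually has uniform error at most
$$\Big\{\frac{L}{4c_1^2\,n}\Big(\log n-\frac14\log\log n-A\Big)\Big\}^{1/3}$$
almost surely, for every constant $A$. No estimator achieves this throughout our model when $A$ is replaced by a sequence tending to infinity. Section 2 defines the estimator and states the theorems, and Section 3 proves them.

## 2. Assumptions and Main Results

The estimator uses positive constants $L,\sigma$ and a positive function $p$, which are specified below. A weighted median of numbers $y_i$ is the midpoint of the set of minimizers of $\sum W_i|y_i-m|$. The median of an empty sample is 0.

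For an integer $k$, put $N=2^k$ and $R=(\log N-\frac14\log\log N)^{1/3}$. For integers $0\le j\le R^3/4$, put
$$r_j=R-jR^{-2},\qquad b_j=r_j-R^{-1},\qquad\tau_j=(R/r_j)^3,\qquad n_j=\lceil\tau_jN\rceil .$$
When $k$ is large, the last $n_j$ exceeds $2N$. Thus every large $n$ determines $k$ and $j$ through $N\le n<2N$ and $n_j\le n<n_{j+1}$. For the remaining $n$, set $\hat g_n=0$.

Let $\mathcal X_k$ consist of the multiples of $1/\lceil N^{1/3}R^2\rceil$ in $[0,1]$. At $x\in\mathcal X_k$, rescale the data by
$$\ell=\ell(x)=\Big(\frac{\sigma^2}{L^2Np(x)}\Big)^{1/3},\qquad s_i=\frac{x_i-x}{\ell},\qquad y_i=\frac{Y_i}{L\ell}.\tag{3}$$
Let $m_j$ be the weighted median of the $y_i$, $i\le n_j$, with weights $W_i=(b_j-|s_i|)_+$.

We correct $m_j$ using observations just outside its window. Throughout, $w$ ranges over the numbers $1,2,4,\dots$ not exceeding $R$. Let $F_{w,j}=(w\lceil r_j/w\rceil,\ w\lceil r_j/w\rceil+w]$, which is contained in $(r_j,r_j+2w)$. Define
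$$U_{w,j}=\text{median of }\{y_i+|s_i|:\ i\le N,\ -s_i\in F_{w,j}\},$$
$$V_{w,j}=\text{median of }\{y_i-|s_i|:\ i\le N,\ s_i\in F_{w,j}\},$$
$$\Pi_j^+(y)=1+\sum_ww^{3/4}e^{-\sqrt w|U_{w,j}-y|},\qquad\Pi_j^-(y)=1+\sum_ww^{3/4}e^{-\sqrt w|V_{w,j}-y|}.$$
Thus $\Pi_j^+(y)$ is large when the outer observations fit the peak $y-|s|$, and $\Pi_j^-(y)$ is large when they fit the trough $y+|s|$. The estimator is
$$\hat g_n(x)=L\ell\,\hat m_j,\qquad\hat m_j=m_j+\frac{r_j}{R^3}\log\frac{\Pi_j^+(m_j+r_j)}{\Pi_j^-(m_j-r_j)}.\tag{4}$$
Elsewhere in $[0,1]$, it takes its value at a nearest point of $\mathcal X_k$.

We use the following conditions.

**Assumption 1.** The errors are independent, and there are $c_1>0$ and $C_1<\infty$ such that
$$\min\{P(e_i\le y),\,P(e_i\ge-y)\}\ge\tfrac12+c_1y-C_1y^2\qquad(y\ge0,\ i\ge1).$$

**Assumption 2.** $|g(x)-g(x')|\le L|x-x'|$ on $[0,1]$.

**Assumption 3.** For some $\gamma>0$ and some positive Hölder continuous density $p$ on $[0,1]$,
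$$\sup_{0\le x\le1}\Big|\frac1n\#\{i\le n:x_i\le x\}-\int_0^xp\Big|=O(n^{-1/3-\gamma}).$$

For an estimator $\bar g_n$ based on $Y_1,\dots,Y_n$, write
$$T_n(\bar g_n)=\frac{n}{L\sigma^2}\sup_{0\le x\le1}p(x)|\bar g_n(x)-g(x)|^3-\log n+\frac14\log\log n .$$

**Theorem 2.1.** *Let Assumptions 1–3 hold, and let $\sigma=1/(2c_1)$. Then*
$$T_n(\hat g_n)\to-\infty\quad a.s.$$

**Theorem 2.2.** *Let Assumption 3 hold, let $\sigma=1/(2c_1)$, and let the errors be iid with density $c_1e^{-2c_1|y|}$, which satisfies Assumption 1. For every sequence of estimators $\bar g_n$ and every sequence $\beta_n\to\infty$, there is a fixed $g$ satisfying Assumption 2 such that*
$$\limsup_{n\to\infty}\{T_n(\bar g_n)+\beta_n\}=\infty\quad a.s.$$

**Theorem 2.3.** *Let Assumptions 2 and 3 hold, and let the errors be iid with a known positive density $f$ of median 0. Suppose that $f$ is normal, or that $\psi=-f'/f$ is bounded and Lipschitz. Put $\sigma^{-2}=\int\psi^2f$. In (4), replace $m_j$ by the smallest $y\in R^{-2}\mathbb Z\cap[m_j-R^2,m_j+R^2]$ at which*
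$$\Psi(y)=\sum_{i\le n_j}W_i\,\psi(Y_i-L\ell y)\le0,$$
*or by $m_j+R^2$ if there is none. Then the conclusions of Theorems 2.1 and 2.2 hold with this $\sigma$.*

Theorem 2.3 covers, for example, the logistic, Student and Cauchy laws.

**Remark 1.** Assumption 1 is weaker than the error condition of Yang (1998), with the same $c_1$. Assumption 3 is stronger than the design condition there. It holds for the van der Corput sequence with $p\equiv1$, and for almost every iid sample from a positive Hölder density. Under Yang's assumptions alone, the estimator (4) with $p\equiv1$ has uniform error $O((\log n/n)^{1/3})$ a.s., so it still improves on (2). This is checked at the end of Section 3.

**Remark 2.** Several ingredients are borrowed. Triangular weights and tent-shaped alternatives come from Korostelev (1993), and the weighting by $p(x)$ from Gaïffas (2007). Dümbgen and Johns (2004) used weighted sign statistics for median curves. Step 4 below uses a standard square function estimate, as in Dorronsoro (1985). Building one function that is difficult at infinitely many sample sizes follows the approach of Antos, Györfi and Kohler (2000). The new ingredients are the correction in (4) and the two unequal families of alternatives in the proof of Theorem 2.2, which together give the coefficient $1/4$.

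## 3. Proofs

Throughout, $k$ is large, so that $R^3\sim\log N$ and $\ell\asymp N^{-1/3}$. Positive constants $c,C$ do not depend on $k,x,j,w$. The symbol $\delta$ denotes any quantity that is uniformly $O(N^{-\eta})$ for some $\eta>0$; it absorbs powers of $R$. Put
$$\nu=Np(x)\ell=\frac{\sigma^2}{(L\ell)^2}\asymp N^{2/3},\qquad\rho=R^{-3/2}e^{-R^3/3}.$$

Let $\phi$ be supported in $[-3R,3R]$, with total variation bounded by a fixed power of $R$. Assumption 3 and integration by parts give
$$\frac1\nu\sum_{i\le\lceil\tau N\rceil}\phi(s_i)=\tau\int_{\{s:\ 0\le x+\ell s\le1\}}\phi(s)\,ds+\delta\qquad(1\le\tau\le3).\tag{5}$$

We use two classical results on independent variables $X_i$. If $|X_i|\le a_i$ and $t\ge0$, then $P\{\sum(X_i-EX_i)\ge t\}\le\exp(-t^2/(2\sum a_i^2))$ (Hoeffding, 1963). If $B^2=\sum\operatorname{Var}X_i$ and $|X_i-EX_i|\le\epsilon B$, then
$$P\Big\{\sum(X_i-EX_i)\ge zB\Big\}=(1+o(1))\frac{e^{-z^2/2}}{z\sqrt{2\pi}}\tag{6}$$
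uniformly as $z\to\infty$ and $\epsilon z^3\to0$ (Feller, 1943). In our applications, $\epsilon=\delta$ and $z$ is at most a power of $R$.

**Proof of Theorem 2.1.** Fix $A>0$. Constants in Steps 1–4 may depend on $A$. For $x\in\mathcal X_k$, put
$$G(s)=\frac{g(x+\ell s)}{L\ell},\qquad\varepsilon_i=\frac{e_i}{L\ell},\qquad D(s)=|s|+G(0)-G(s).$$
Then $0\le D(s)\le2|s|$, and $D$ is nondecreasing for $s\ge0$. Call $x$ *interior* if $[x-3R\ell,x+3R\ell]\subset[0,1]$. For such $x$, define the nondecreasing function
$$\Delta(b)=\int(b-|s|)_+D(s)\,ds .$$
Assumption 1 gives
$$\max\{P(\varepsilon_i>t),P(\varepsilon_i<-t)\}\le\frac12-(1-N^{-1/4})\frac{t}{2\sqrt\nu}\qquad(0\le t\le R^2).\tag{7}$$
We show that the probabilities of the events
$$E_j=\{\hat m_j-G(0)>r_j(1-AR^{-3})\}$$
are summable over $k$, $x$ and $j$.

*Step 1: the central median.* Drop the index $j$. Let $|v|\le\log R$ and $a=r(1-vR^{-3})$, so that $0\le a-b\le2/R$. Put $t_i=a-|s_i|+D(s_i)$. Whenever $W_i>0$, we have $W_i\le t_i\le3R$.

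If $m-G(0)>a$, then $\sum W_i(2I_{\{\varepsilon_i>t_i\}}-1)\ge0$. By (7), this sum is stochastically smaller than $\sum W_i\xi_i$, where the $\xi_i=\pm1$ are independent and $E\xi_i=-(1-N^{-1/4})t_i/\sqrt\nu$. For interior $x$, (5) shows that the latter sum has mean and variance
$$-\tau\sqrt\nu\,\big\{\tfrac23b^3+(a-b)b^2+\Delta(b)+\delta\big\}\qquad\text{and}\qquad\tau\nu\big(\tfrac23b^3+\delta\big).\tag{8}$$
So 0 lies $z\asymp R^{3/2}$ standard deviations above the mean, where
$$z^2/2\ge\tau\big\{\tfrac13b^3+(a-b)b^2+\Delta(b)\big\}+\delta.\tag{9}$$
Now $\frac13b^3+(a-b)b^2=\frac13a^3-O(1/R)$ and $\tau a^3\ge R^3-3v$. Since $\tau\ge1$, (6) yields
$$P\{m_j-G(0)>r_j(1-vR^{-3})\}\le C\rho\,e^{v-\Delta(b_j)}\qquad(|v|\le\log R).\tag{10}$$

If $x$ is not interior, half of its window still lies in $[0,1]$, so $\sum W_i^2\ge\tau\nu(b^3/3+\delta)$. Since $t_i\ge W_i$, Hoeffding's inequality bounds the probability in (10) by
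$$\exp\{-(1-o(1))R^3/6\}\le N^{-1/7}.\tag{11}$$

*Step 2: the correction.* We have $1\le\Pi_j^\pm\le CR^{3/4}$, and $\log\Pi_j^\pm$ is $\sqrt R$-Lipschitz. In particular, $E_j$ implies $m_j-G(0)>r_j(1-R^{-3}\log R)$. There are $O(R^6)$ pairs $(x,j)$ with $x$ not interior, so by (11) their contribution is summable over $k$.

Let $x$ be interior, and put
$$\theta_j=\log\frac{\Pi_j^+(G(0)+2r_j)}{\Pi_j^-(G(0))},$$
so that $|A+1+\theta_j|\le\log R$. We claim that $E_j$ implies
$$m_j-G(0)>r_j\{1-(A+1+\theta_j)R^{-3}\}.$$
This is immediate if $m_j-G(0)>r_j(1+R^{-3}\log R)$. Otherwise $|m_j-G(0)-r_j|\le R^{-2}\log R$ on $E_j$. The logarithm in (4) then differs from $\theta_j$ by at most $2R^{-3/2}\log R<1$, and the claim follows.

The objects $m_j$, $\Pi_j^+$ and $\Pi_j^-$ use the observations with $|s_i|<r_j$, $s_i<-r_j$ and $s_i>r_j$, respectively. They are therefore independent. Applying (10) conditionally on $\theta_j$ gives
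$$P(E_j)\le C\rho\,e^{-\Delta(R/2)/2}\,\omega_j\,E\Pi_j^+(G(0)+2r_j),\qquad\omega_j=e^{-\Delta(b_j)/2}E\frac1{\Pi_j^-(G(0))}\le1.\tag{12}$$

*Step 3: summation over sample sizes.* For every interval $I$ and every realization of the data,
$$\sum_{j:\,r_j\in I}\Pi_j^+(G(0)+2r_j)\le CR^2(|I|+R^{1/4}).\tag{13}$$
To see this, fix $w$ and group the indices by the value of $\lceil r_j/w\rceil$. There are at most $|I|/w+2$ groups, and $U_{w,j}$ is constant on each. The $r_j$ have spacing $R^{-2}$, so within a group
$$\sum_j\exp\{-\sqrt w\,|U_{w,j}-G(0)-2r_j|\}\le CR^2w^{-1/2}.$$
The left side of (13) is thus at most $R^2|I|+1+CR^2\sum_ww^{1/4}(|I|/w+2)$, which proves (13).

Next put $a_w=\max\{s\in[0,3R]:D(s)\le w^{-1/2}\}$ and $I_w=[a_w-2w,a_w+2w]$. We claim that
$$\omega_j\le Cw^{-3/4}\qquad\text{if }r_j\notin I_w.\tag{14}$$
If $r_j>a_w+2w$, then $b_j\ge a_w+w$. Hence $\Delta(b_j)\ge w^{3/2}/2$, and (14) follows.

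If $r_j<a_w-2w$, then $D\le w^{-1/2}$ on $F_{w,j}$. Since $y_i-|s_i|-G(0)=\varepsilon_i-D(s_i)$, we get $\sqrt w|V_{w,j}-G(0)|\le1+Z$, where $Z/\sqrt w$ is the absolute value of the median of the corresponding $\varepsilon_i$. By (5), there are $(1+\delta)\nu w$ of these errors. Hoeffding's inequality and (7) give $P(Z>z)\le2e^{-cz^2}$ for $0\le z\le R$. Therefore
$$E\frac1{\Pi_j^-(G(0))}\le w^{-3/4}E\big[e^{1+Z}I_{\{Z\le R\}}\big]+2e^{-cR^2}\le Cw^{-3/4},$$
and (14) is proved.

Classify each $j$ by the least $w$ with $r_j\in I_w$. In that class $\omega_j\le Cw^{-3/4}$, by (14) applied to $w/2$, or trivially if $w=1$. If $r_j$ lies in no $I_w$, then $\omega_j\le CR^{-3/4}$. So (13) gives
$$\sum_j\omega_jE\Pi_j^+(G(0)+2r_j)\le CR^2\Big\{\sum_ww^{-3/4}(w+R^{1/4})+R^{1/4}\Big\}\le CR^{9/4}.$$
Let $h=h_k=\frac R2\min_x\ell(x)$. The definition of $R$ gives $\rho R^{9/4}\asymp RN^{-1/3}\asymp h$. By (12),
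$$\sum_jP(E_j)\le Ch\,e^{-\Delta(R/2)/2}.\tag{15}$$

*Step 4: summation over locations and scales.* Let $\chi=g'/L$ on $[0,1]$ and $\chi=0$ elsewhere, so that $|\chi|\le1$ a.e. Put
$$\kappa(s)=\tfrac12\operatorname{sgn}(s)(1-|s|)_+^2,\qquad B_k(x)=\int\kappa(s)\chi(x+hs)\,ds,$$
$$d_k(x)=\frac13-B_k(x)=\frac12\int_{-1}^1(1-|s|)^2\{1-\operatorname{sgn}(s)\chi(x+hs)\}\,ds\ge0.$$
For interior $x$, integration by parts gives $\Delta(R/2)\ge\Delta(h/\ell)=(h/\ell)^3d_k(x)\ge cR^3d_k(x)$. In view of (15), it suffices to prove
$$\sum_kh_k\sum_{x\in\mathcal X_k}e^{-cR^3d_k(x)}<\infty.\tag{16}$$

Let $t=|x-x'|/h\le1$. Keeping only the parts of the two integrals between $x$ and $x'$, we find
$$d_k(x)+d_k(x')\ge\int_0^t\min\{(1-s)^2,(1-t+s)^2\}\,ds\ge t/12 .$$
Cover $[0,1]$ by $\lceil1/h\rceil$ consecutive intervals of length $h$. If $x_0$ minimizes $d_k$ on one of them, then $d_k(x)\ge|x-x_0|/(24h)$ there. The mesh of $\mathcal X_k$ is of order $hR^{-3}$, so each interval contributes at most $C$ to the inner sum in (16).

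An interval on which $d_k\ge1/6$ contributes at most $CR^3e^{-cR^3/6}$. Since $R^3\asymp k$, such intervals make a finite total contribution to (16).

Every other interval contains a point where $B_k>1/6$. The function $B_k$ is $(2/h)$-Lipschitz, so $B_k\ge1/12$ within $h/24$ of that point. The number of these intervals is therefore at most $C\|B_k\|_2^2/h$.

The Fourier transform of $\kappa$ satisfies $|\hat\kappa(\xi)|\le C\min(|\xi|,|\xi|^{-1})$, and $h_{k+1}/h_k\to2^{-1/3}$. By Plancherel's theorem,
$$\sum_k\|B_k\|_2^2\le\|\chi\|_2^2\sup_\xi\sum_k|\hat\kappa(h_k\xi)|^2<\infty .$$
This proves (16).

*Step 5: conclusion.* Replacing $(g,e_i)$ by $(-g,-e_i)$ and interchanging left and right gives the same bounds for underestimation. By the Borel–Cantelli lemma, almost surely for all large $k$,
$$|\hat m_j-G(0)|\le r_j(1-AR^{-3})\qquad\text{for all }j\text{ and all }x\in\mathcal X_k.$$
Moving to a nearest grid point changes $g$ by $O(\ell R^{-2})$ and $\ell$ by a factor $1+\delta$. Hence, for a constant $C_0$ independent of $A$, and for $A>C_0$,
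$$|\hat g_n(x)-g(x)|\le L\ell(x)\,r_{j+1}\{1-(A-C_0)R^{-3}\}\qquad(0\le x\le1).$$
We have $(n/N)r_{j+1}^3\le R^3\le\log n-\frac14\log\log n$. Thus $T_n(\hat g_n)\le C_0-A$ for all large $n$, almost surely. Letting $A\to\infty$ through the integers proves the theorem. ■

**Proof of Theorem 2.2.** Fix $A>0$. In this proof, redefine $R$ by
$$R^3=\log N-\tfrac14\log\log N-A,$$
and define $\rho$ accordingly. Then
$$\rho R^{9/4}\asymp e^{A/3}RN^{-1/3}.\tag{17}$$
All constants below are independent of $A$, provided $N$ exceeds a threshold that depends on $A$.

*Step 1: a prior on one cell.* A *cell* is an interval $[x-3R\ell,x+3R\ell]\subset[0,1]$, rescaled as in (3). Let $K=\lceil R^{3/2}\rceil$ and $J=\lceil R^3/8\rceil$. For integers $0\le u<K$ and $0\le q<J$, put $\varrho_q=R-1-qR^{-2}$ and
$$G_u^+(s)=(2R+2uR^{-2}-|s|)_+,\qquad G_q^-(s)=(2R-|s|)_+-2(\varrho_q-|s|)_+ .$$
These functions are nonnegative, 1-Lipschitz and supported in $[-3R,3R]$. Let $g(x+\ell s)=L\ell G(s)$ on the cell, where $G$ equals each $G_u^+$ with probability $1/(2K)$ and each $G_q^-$ with probability $1/(2J)$.

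To the pair $(u,q)$ assign
$$r_{uq}=\varrho_q+uR^{-2},\qquad\tau_{uq}=(R/r_{uq})^3,\qquad n_{uq}=\lceil\tau_{uq}N\rceil\in[N,2N].$$
The difference $H_{uq}=G_u^+-G_q^-$ equals $2(r_{uq}-|s|)$ for $|s|\le\varrho_q$, and lies in $[0,2R^{-1/2}]$ elsewhere. Hence
$$H_{uq}(0)=2r_{uq},\qquad S_{uq}:=\tau_{uq}\int H_{uq}^2=\tfrac83R^3+O(1).\tag{18}$$
Say that an estimator *fails* in the cell if, for some pair $(u,q)$ with $G\in\{G_u^+,G_q^-\}$,
$$|\bar g_{n_{uq}}(x)-g(x)|\ge L\ell\,r_{uq}.\tag{19}$$
Failure implies $T_n(\bar g_n)\ge-A-\log2$ for some $n\in[N,2N]$.

*Step 2: the probability of failure in one cell.* We show that every estimator using only the observations in the cell satisfies
$$P(\text{failure})\ge c\rho\sqrt{JK}\ge c\,e^{A/3}RN^{-1/3}.\tag{20}$$
The second inequality follows from (17).

Let $f$ be the error density and $\lambda(t)=\log\{f(e_1-\sigma t)/f(e_1)\}$. Then $|\lambda(t)|\le|t|$ and $E\lambda(t)=1-|t|-e^{-|t|}$. Also $\lambda(t)=t\operatorname{sgn}e_1$ unless $|e_1|\le\sigma|t|$. Consequently,
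$$E\lambda(t)=-\tfrac12t^2+O(|t|^3),\qquad\operatorname{Cov}(\lambda(t),\lambda(t'))=tt'+O(|t|^3+|t'|^3).\tag{21}$$

Write $P_u^+$ and $P_q^-$ for the laws of the observations under $G_u^+$ and $G_q^-$. Let $\Lambda_{uq}$ be the log likelihood ratio of $P_q^-$ to $P_u^+$ at time $n_{uq}$. Apply (21) with $t=\mp H_{uq}(s_i)/\sqrt\nu$ and use (5). Under $P_u^+$, the variable $\Lambda_{uq}$ has mean $-S_{uq}/2+\delta$ and variance $S_{uq}+\delta$. The same holds for $-\Lambda_{uq}$ under $P_q^-$.

Put $y=\log(J/K)=O(\log R)$ and $\Omega_{uq}=\{y-1\le\Lambda_{uq}<y\}$. By (6) and (18),
$$P_u^+(\Omega_{uq})\sim(e^{1/2}-1)\frac{2e^{-S_{uq}/8-y/2}}{\sqrt{2\pi S_{uq}}}\ge c\rho\sqrt{K/J}.$$
Let $Z$ count the pairs $(u,q)$ for which $G\in\{G_u^+,G_q^-\}$ and $\Omega_{uq}$ occurs. Let $Z'\le Z$ count those among them for which (19) also holds.

Since $H_{uq}(0)=2r_{uq}$, any estimate at time $n_{uq}$ satisfies (19) for at least one member of the pair. On $\Omega_{uq}$, the likelihood ratio at that time is at least $J/(eK)$. Therefore
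$$EZ'\ge\sum_{u,q}\frac1{2eK}P_u^+(\Omega_{uq})\ge c\rho\sqrt{JK}.\tag{22}$$

To bound $EZ^2$, take pairs $(u,q)$ and $(u,q')$, and put $d=|q-q'|$. Under $P_u^+$, the covariance of their log likelihood ratios is $\Gamma+\delta$, where
$$\Gamma=\min(\tau_{uq},\tau_{uq'})\int H_{uq}H_{uq'}\ge0 .$$
The ratio of the smaller of $r_{uq},r_{uq'}$ to the larger is at most $1-dR^{-3}$. By the Cauchy–Schwarz inequality,
$$\Gamma\le\sqrt{S_{uq}S_{uq'}}\,(1-dR^{-3})^{3/2}\le\tfrac83(R^3-d)+O(1).$$
Thus $\Lambda_{uq}+\Lambda_{uq'}$ has mean $-\frac83R^3+O(1)$. Its variance is of order $R^3$ and is at most $\frac{32}3R^3-\frac{16}3d+O(1)$.

On $\Omega_{uq}\cap\Omega_{uq'}$ this sum is at least $2y-2$. That level lies $z\asymp R^{3/2}$ standard deviations above the mean, where
$$\frac{z^2}2\ge\frac{R^3}3\Big(1+\frac{3y-C}{2R^3}\Big)\Big(1+\frac{d-C}{2R^3}\Big)\ge\frac{R^3}3+\frac y2+\frac d7-C .$$
Hence (6) gives
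$$P_u^+(\Omega_{uq}\cap\Omega_{uq'})\le C\rho\,e^{-y/2-|q-q'|/7}.$$
The same computation, with $-\Lambda$ and $-y$, gives
$$P_q^-(\Omega_{uq}\cap\Omega_{u'q})\le C\rho\,e^{y/2-|u-u'|/7}.$$
Summing these bounds, we obtain
$$EZ^2\le C\rho\,(Je^{-y/2}+Ke^{y/2})\le C\rho\sqrt{JK}.$$
Since $P(Z'>0)\ge(EZ')^2/EZ^2$, this and (22) prove (20).

*Step 3: several cells.* Place independent copies of the prior on finitely many disjoint cells, all with the same $N$ and $A$. Let $g$ elsewhere be independent of these copies. We claim that, for an arbitrary estimator, the probability of no failure is at most the product of the best success probabilities of the separate cells.

Failure depends on the estimates through finitely many inequalities. We may therefore regard the estimate at the center of cell $\iota$ at each time $n\le2N$ as a decision from a finite set.

Define functions $v_{\iota,n}$ of the observations and decisions of that cell up to time $n$ by backward induction. Let $v_{\iota,2N}$ be the posterior probability that the decisions do not fail. Obtain $v_{\iota,n-1}$ by maximizing $v_{\iota,n}$ over the $n$th decision, and then taking the conditional expectation given the cell's observations up to time $n-1$. Then $v_{\iota,0}$ is the success probability of the rule that always takes a maximizing decision. This rule uses only its own cell, so (20) applies to it.

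The cells are independent of one another and of the remaining observations. Hence, for any estimator, $\prod_\iota v_{\iota,n}$ is a supermartingale for the filtration generated by $Y_1,\dots,Y_n$. Its final expectation is the probability of no failure, which proves the claim.

*Step 4: one function for infinitely many sample sizes.* For $t=1,2,\dots$, define $A_t$ by $e^{A_t/3}=4^t$. Choose $N_t\uparrow\infty$ so large that, with $A=A_t$ and $N=N_t$:

- inequality (20) holds;
- the interval $(2^{-t},2^{1-t})$ contains at least $c2^{-t}N^{1/3}/R$ disjoint cells;
- $\beta_n\ge A_t+t$ for all $n\ge N_t$.

Place independent priors on all these cells, and put $g=0$ elsewhere. Every resulting $g$ is $L$-Lipschitz. By (20) and Step 3, the probability of no failure in the $t$th interval is at most $\exp(-c2^t)$.

By the Borel–Cantelli lemma, almost surely for every large $t$ there is an $n\in[N_t,2N_t]$ with $T_n(\bar g_n)+\beta_n\ge t-\log2$. By Fubini's theorem, this holds almost surely for some fixed $g$. ■

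**Proof of Theorem 2.3.** Suppose first that $\psi$ is bounded and Lipschitz. Then $E\psi(e_1)=0$, and $f(z+y)/f(z)=1-y\psi(z)+O(y^2)$ uniformly in $z$ as $y\to0$.

It follows that $\lambda(t)=\sigma t\psi(e_1)+O(t^2)$. Together with $Ee^{\lambda(t)}=1$, this gives (21) and $|\lambda(t)|\le C|t|$. The proof of Theorem 2.2 used nothing else about $f$, so the lower bound holds.

For the upper bound, note that Assumption 1 holds with $c_1=f(0)$. So (7) holds with right side $\frac12-ct/\sqrt\nu$, which suffices for Step 3 of the proof of Theorem 2.1. With Hoeffding's inequality, it also gives
$$P\{|m_j-G(0)|>R^2/2\}\le2e^{-cR^5}\le N^{-1}.\tag{23}$$

Let $m_j^*$ be the replacement for $m_j$. It uses the same observations as $m_j$. It remains to prove (10) and (11) for both tails of $m_j^*$. An additional term $N^{-1}$ is harmless, because there are only $O(N^{1/3}R^5)$ pairs $(x,j)$.

The variable $\sigma\psi(e_1-y)$ has mean $-y/\sigma+O(y^2)$ and variance $1+O(|y|)$. For interior $x$ and all $b\le a\le2R^2$, the sum $\sigma\Psi(G(0)+a)$ therefore has the moments (8). By (6) and (9),
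$$P\{\Psi(G(0)+a)\ge0\}\le CR^{-3/2}\exp\big[-\tau\{\tfrac13b^3+(a-b)b^2+\Delta(b)\}\big].\tag{24}$$
The same bound holds for $P\{\Psi(G(0)-a)\le0\}$, with $\Delta$ computed from $-g$. If $x$ is not interior, both probabilities are at most $N^{-1/6+o(1)}$, by (6) and $t_i\ge W_i$.

Now take $a=r(1-vR^{-3})$ with $|v|\le\log R$, and work outside the event in (23). If $m_j^*>G(0)+a$, then $\Psi>0$ at the largest point of $R^{-2}\mathbb Z$ not exceeding $G(0)+a$. This rounding changes (24) by a bounded factor.

If $m_j^*<G(0)-a$, then $\Psi\le0$ at some point of $R^{-2}\mathbb Z\cap[G(0)-2R^2,G(0)-a)$. The bounds for these points decrease geometrically, since $\tau b^2R^{-2}\ge1/2$. This proves (10) for both tails. The bound $N^{-1/7}$ in (11) also holds, because there are only $O(R^4)$ such points.

If $f$ is normal, the required moment formulas hold exactly. The score sums and log likelihood ratios are then normal, so (6) holds for them without boundedness, and the same proof applies. ■

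**Proof of the bound in Remark 1.** Yang's design condition puts at least $c\nu R$ of the first $n_j$ points in $\{|s_i|\le b_j/2\}$. Hence $(\sum W_i)^2/\sum W_i^2\ge\sum W_i/R\ge c\nu R$. For fixed $M$, (7) and Hoeffding's inequality give
$$P\{|m_j-G(0)|>(M+1)R\}\le2e^{-cM^2R^3}.$$
For large $M$, this is summable over $k,x,j$. Since $\hat m_j-m_j=o(1)$ uniformly, the uniform error is $O(R\ell)=O((\log n/n)^{1/3})$ almost surely. ■
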